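# SimCLR Beyond the Power Method: Bayes-Optimal Few-Shot Learning without Label-Aware Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of SimCLR pre-training with a linear encoder is usually explained spectrally: positive pairs make the class visible in a second-moment matrix, and pre-training extracts its leading eigenvectors. We prove that SimCLR has a second mechanism, which needs no informative positive pairs. Consider a balanced mixture of two Gaussians in $\mathbb R^d$ with an unknown, well-conditioned input covariance. We run SGD on the InfoNCE loss with inner-product similarity, a constant batch size and a random initialization. The augmentation is label-free and may be the identity. After $\tilde O(d^3)$ unlabeled samples, a linear head fitted on $O(1)$ labels comes within any fixed $\epsilon$ of the Bayes error. On isotropic mixtures, every learner that uses only labeled data and population second moments needs $\Omega(d)$ labels. The mechanism is that negative pairs penalize kurtosis. For a general hidden feature, SimCLR acquires a constant correlation with the feature if its excess kurtosis is negative, and fails to do so if it is positive.

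## 1 Introduction

SimCLR (Chen et al., 2020) pre-trains an encoder on unlabeled data so that few labels are needed afterwards. Zhang and Cao (2024) proved such a saving for a convolutional network on signal-noise data. They showed that early pre-training is a power iteration whose leading eigenvector is the class signal, and suggested that this connection holds more generally.

In their analysis, the positive view of an input is a fresh sample *from the same class*. Producing such a view requires the label, and this is what removes the noise from the matrix being iterated. Bansal et al. (2025) showed that InfoNCE can find Fisher's subspace for non-spherical mixtures, but their positive views also favor the anchor's class. Analyses of linear encoders with label-free augmentations lead to variants of PCA, which need the class to be visible in the covariance. This leaves a basic question.

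*Can SimCLR save labels when neither the augmentation nor the covariance reveals the class?*

We show that it can. The saving arises long after the power iteration has ended. Our contributions are as follows.

- **An end-to-end guarantee without label-aware augmentation.** For balanced two-Gaussian mixtures with unknown covariance and any fixed separation, mini-batch SimCLR followed by a linear head on $O(1)$ labels is nearly Bayes optimal (Theorem 4.2). On the model of Zhang and Cao, one label suffices, even when the signal is the *smallest* principal component.
- **A separation from spectral pre-training.** On isotropic mixtures, any learner that has only labeled data and population second moments needs $\Omega(d)$ labels (Theorem 4.3). Thus no reduction of linear InfoNCE to a second-moment objective can explain its benefit in general.
- **A criterion for which features are learned.** For a general hidden feature, the sign of its excess kurtosis decides whether pre-training finds it (Theorem 4.4). This gives a sharp threshold on class imbalance. A kurtosis term with the same sign appears under cosine similarity (Proposition 4.5).

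**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change between lines and never depend on $d$. Unless stated otherwise, they do not depend on the batch size $B$ either. The symbol $o(1)$ refers to $d\to\infty$, and $o_B(1)$ refers to $B\to\infty$ uniformly in $d$. The notation $\tilde O$ hides powers of $\log d$.

## 2 Related Work

**Theory of contrastive learning.** Contrastive objectives have been related to spectral methods by replacing the loss (HaoChen et al., 2021; Ji et al., 2023), reformulating it (Tian, 2022; Balestriero and LeCun, 2022), expanding it at small weights (Ziyin et al., 2023), or treating the embedding as Gaussian (Torralba and Weiss, 2026). The term that drives our results has order eight in the weights and vanishes for Gaussian embeddings. Wen and Li (2021) show that ReLU encoders need suitable augmentations to learn sparse features. Meng and Wang (2024) observe that higher moments affect feature selection for nonlinear encoders. The closest guarantees are those of Zhang and Cao (2024), for early training, and Bansal et al. (2025), for population minimizers. Both use class-dependent positive pairs. We use the large-batch limit of InfoNCE from Wang and Isola (2020).

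**Learning non-Gaussian directions.** Finding clusters by optimizing kurtosis is classical projection pursuit, and the class proportion at which the kurtosis changes sign is known from that literature (Peña and Prieto, 2001; Radojičić et al., 2021). Dedicated algorithms cluster mixtures with unknown covariance (Brubaker and Vempala, 2008). Davis et al. (2021) use $\tilde O(d^2)$ samples and give evidence of a computational barrier at that order. Online SGD on a contrast function designed for independent component analysis needs about $d^3$ samples (Ben Arous et al., 2021; Ricci et al., 2025). Our treatment of the plateau uses the drift and martingale decomposition of Ben Arous et al. Conde Mendes et al. (2026) show that nonlinear autoencoders can learn structure that PCA misses. Our contribution is to prove that SimCLR itself performs projection pursuit, with a linear encoder and without whitening or a norm constraint.

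## 3 Problem Setting

### 3.1 Data models

**Definition 3.1 (hidden feature).** Let $S\succ0$ be a $d\times d$ matrix and let $e$ be a unit vector. Let $s$ be a sub-Gaussian variable with mean $0$ and variance $1$, and let $g\sim N(0,I-ee^\top)$ be independent of $s$. The input is
$$x=S^{1/2}(se+g).$$
The excess kurtosis of the feature is $\kappa=\mathbb Es^4-3$.

The covariance of $x$ is $S$, which need not be related to $e$. Our classification task is a special case.

**Definition 3.2 (mixture).** The label $y$ is uniform on $\{\pm1\}$ and $x=y\mu+\xi$, where $\mu\ne0$ and $\xi\sim N(0,\Sigma)$ is independent of $y$. Assume $S=\mu\mu^\top+\Sigma\succ0$, and put
$$\beta=\mu^\top S^{-1}\mu\in(0,1],\qquad \Delta=\sqrt{\beta/(1-\beta)}\in(0,\infty].$$

Here $e=S^{-1/2}\mu/\sqrt\beta$ and $s=\sqrt\beta\,y+\sqrt{1-\beta}\,g_0$ with $g_0$ standard normal, so $\kappa=-2\beta^2<0$. The Bayes error is $\Phi(-\Delta)$.

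The pre-training network of Zhang and Cao (2024) is a linear function of the sum of two patches. That sum follows Definition 3.2 with $\Sigma=\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2)$ and $\Delta=\infty$.

### 3.2 Self-supervised pre-training with SimCLR

The encoder is $x\mapsto Wx$ with $W\in\mathbb R^{m\times d}$. The entries of $W_0$ are independent $N(0,\sigma_0^2)$.

Each step draws $B$ fresh inputs $x_i$ and forms views $\tilde x_i=x_i+\lambda\zeta_i$, where $\lambda\ge0$. The $\zeta_i$ are independent, and are either all further fresh inputs or all $N(0,S)$. The choice $\lambda=0$ means no augmentation. With $z_i=Wx_i$ and $\tilde z_i=W\tilde x_i$, the batch loss is
$$\ell(W)=-\frac1B\sum_{i=1}^B\log\frac{\exp(\langle z_i,\tilde z_i\rangle/\tau)}{\exp(\langle z_i,\tilde z_i\rangle/\tau)+\sum_{j\ne i}\exp(\langle z_i,z_j\rangle/\tau)}.$$
This is the loss of Zhang and Cao, evaluated on a mini-batch. The update is $W_{t+1}=W_t-\eta\nabla\ell(W_t)$. By rescaling $W$ and $\eta$, we take $\tau=1$.

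### 3.3 Supervised fine-tuning

We freeze the encoder and fit a linear head on $n$ fresh labeled examples:
$$\hat a=\frac1n\sum_{i=1}^ny_iWx_i,\qquad \hat y(x)=\operatorname{sign}\langle\hat a,Wx\rangle .$$
This is the classifier given by one gradient step on the logistic loss from a zero head. Its test error is denoted by $\operatorname{err}(W)$.

## 4 Main Results

Fix $m\ge1$, $\lambda\ge0$, $K\ge1$, the law of $s$, and $\epsilon,\delta\in(0,1)$. Constants may depend on these quantities, but not on $S$ or $e$.

**Condition 4.1.**

1. The covariance satisfies $K^{-1}I\preceq S\preceq I$.
2. The initialization has the standard scale: $K^{-1}\le\sigma_0^2d\le K$.
3. The learning rate satisfies $d^{-8}\le\eta\le d^{-2}\log^{-6}d$.
4. The batch size $B$ is a sufficiently large constant, and $d$ is sufficiently large given $B$.

**Theorem 4.2.** Consider the mixture of Definition 3.2. There are constants $C,n_*,U$ such that the following hold under Condition 4.1, with $T=\lceil Cd/\eta\rceil$.

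1. Let $\Delta<\infty$ and $n\ge n_*$. For each $t\in[T,d^{10}]$, with probability at least $1-\delta$,
$$\operatorname{err}(W_t)\le\Phi(-\Delta)+\epsilon .$$
2. Let $\Delta=\infty$ and $n=1$. Stop at the first $t$ with $\mathbb E_x\|W_tx\|^2>U$. With probability at least $1-\delta$, we have $t\le T$ and $\operatorname{err}(W_t)\le\epsilon$.

At the largest allowed learning rate, $T$ steps use $O(d^3\log^6d)$ unlabeled inputs. Part 2 covers the model of Zhang and Cao for any constant ratio $\|\mu\|/\sigma_p$, including ratios below one.

The next theorem gives the comparison with supervised learning and with spectral pre-training.

**Theorem 4.3.** In Definition 3.2, let $S=I$ and $\mu=\sqrt\beta\,e$, with $e$ uniform on the unit sphere. Suppose a learner receives $n\le d-3$ labeled examples and the exact first and second moments of $(x,\tilde x)$. Then its expected test error is at least
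$$\frac12-\sqrt{\frac n{d-n-2}}.$$

For linear encoders, these moments determine the population power iteration, PCA, canonical correlation analysis and the population spectral contrastive loss. After any of these, $\Omega(d)$ labels are still needed, whatever the fine-tuning method. After SimCLR, $O(1)$ labels suffice. The bound concerns learners that observe $x$, rather than the two patches separately.

For a general feature, let $\operatorname{corr}(W)$ be the largest correlation between $s$ and a linear function of $Wx$.

**Theorem 4.4.** Consider Definition 3.1 under Condition 4.1. With probability at least $1-\delta$, the following hold.

1. If $\kappa<0$, then $\operatorname{corr}(W_t)\le C/\sqrt d$ for all $t\le d/(C\eta)$, and $\operatorname{corr}(W_t)\ge c_*$ for some $t\le Cd/\eta$. The constant $c_*>0$ depends only on $m$ and the law of $s$.
2. If $\kappa>0$, then $\operatorname{corr}(W_t)\le\epsilon$ for all $t\le d^{10}$.

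For example, take a centered mixture of two Gaussians with a common covariance and weights $\pi$ and $1-\pi$. Then $\kappa$ has the sign of $1-6\pi(1-\pi)$. Under Condition 4.1, SimCLR finds the class feature when the minority weight exceeds $(3-\sqrt3)/6\approx0.211$. Below that weight it misses the feature, however well separated the classes are.

The kurtosis term also survives normalization of the embeddings.

**Proposition 4.5.** Let $m\ge2$, $\lambda>0$, $\tau>0$ and $\zeta\sim N(0,S)$. Let $z'$ be an independent copy of $z$, and define
$$L^{\cos}=-\tau^{-1}\mathbb E\cos(z,\tilde z)+\mathbb E_z\log\mathbb E_{z'}\exp(\cos(z,z')/\tau).$$
For encoders with $\mathbb Ezz^\top=I$, put $b=\mathbb E[sz]$. Then, as $b\to0$,
$$L^{\cos}=\text{const}+\alpha\kappa\|b\|^4+O(\|b\|^5),\qquad \alpha=\alpha(m,\lambda,\tau)>0.$$

## 5 Proof Sketch

This section states the main steps, which are proved in the appendices. Put
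$$V=WS^{1/2},\qquad b=Ve,\qquad Y=VV^\top,\qquad Q=Y-bb^\top .$$
The embedding $z$ is $bs$ plus independent $N(0,Q)$ noise. When $Y\succ0$, we have $\operatorname{corr}(W)^2=b^\top Y^{-1}b$. If $G_t$ is the gradient of the batch loss with respect to $V$, then
$$V_{t+1}=V_t-\eta G_tS .$$
Define
$$L_B(V)=\mathbb E\ell-\log B,\qquad L(V)=-\mathbb E\|z\|^2+\mathbb E_z\log\mathbb E_{z'}\exp\langle z,z'\rangle,\qquad L_0=-m/2 .$$

**A spectral loss plus a kurtosis penalty.** The starting point is an exact decomposition.

**Lemma 5.1.** Let $\chi(t)=\log\mathbb E\exp(ts)-t^2/2$. Then
$$L(V)=L_0+\tfrac12\|Y-I\|_F^2+\mathbb E\chi(\langle b,z\rangle).$$
For bounded $V$, the last term equals $\frac\kappa8(b^\top Yb)^2+O(\|b\|^5)$.

The spectral term is minimized by every whitened embedding. The last term chooses among them.

**Constant batch sizes.** At initialization, the gradient of the last term has size $d^{-3/2}$. A constant batch size could introduce a far larger bias. The next two lemmas show that the relevant part of this bias also vanishes to third order in $b$.

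**Lemma 5.2.** Fix $R$ and $k\ge0$. On $\{\|V\|_F\le R\}$, the $k$-th derivative of $L_B$ is bounded in operator norm uniformly in $B$ and $d$. The $k$-th derivative of $L_B-L$ is $o_B(1)$ there.

Let $\mathcal Y=\{Y:(4K^2)^{-1}I\preceq Y\preceq4KI\}$.

**Lemma 5.3.** Let $B$ be large, $Y\in\mathcal Y$ and $\|b\|\le1/(4K)$. Then $L_B(V)=f_B(b,Y)$ for a smooth function $f_B$. The Hessian of $F_B=f_B(0,\cdot)$ has eigenvalues in $[1/2,2]$, and $F_B$ is minimized at $\theta_BI$ with $\theta_B=1+o_B(1)$. Moreover, $\nabla L_B(V)=AV+pe^\top$, where
$$A=2\nabla F_B(Y)+O(\|b\|^4),\qquad p=\tfrac\kappa2\|b\|^2b+O\big((o_B(1)+\|Y-I\|_F+\|b\|)\|b\|^3\big).$$
The same holds for $L$, without the $o_B(1)$ terms.

**The power-method phase.** Since $e$ need not be an eigenvector of $S$, the pair $(b_t,Y_t)$ does not satisfy a closed recursion. We therefore track
$$\nu_t=\sup_{k\ge0}2^{-k}\|V_tS^ke\| .$$
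The first phase whitens the embedding and leaves the overlap at the scale of a random guess.

**Lemma 5.4.** There is a constant $\gamma\in(0,1)$ with the following property. For every $\epsilon_1>0$ there is $t_1=O(1/\eta)$ such that, with probability at least $1-\delta/4$:

- $Y_t\in\mathcal Y$ and $\nu_t\le1/(\gamma\sqrt d)$ for all $t\le t_1$;
- $\|Y_{t_1}-\theta_BI\|_F\le\epsilon_1$ and $\|b_{t_1}\|\ge3\gamma/\sqrt d$.

**Escape from the plateau.** When $\kappa<0$, the cubic drift $-p$ then amplifies the overlap.

**Theorem 5.5.** Let $\kappa<0$ and let $r_1>0$ be a sufficiently small constant. For large $B$ and $d$, with probability at least $1-\delta/3$, there is $t_3\le Cd/\eta$ such that $Y_t\in\mathcal Y$ for all $t\le t_3$ and
$$\|b_{t_3}\|\le2r_1,\qquad\|Y_{t_3}-I\|_F\le r_1,\qquad L(V_{t_3})\le L_0-g_*,\quad g_*=|\kappa|r_1^4/16 .$$
Moreover, $t_3>d/(C\eta)$, and $\|b_t\|\le C/\sqrt d$ for all $t\le d/(C\eta)$.

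**The landscape below the plateau.** For the mixture, $z$ is $ya$ plus independent $N(0,\Gamma)$ noise, where $a=\sqrt\beta\,b$ and $\Gamma=Q+(1-\beta)bb^\top$.

**Lemma 5.6.** For the mixture, the following hold.

1. If $L(V)\le L_0$, then $\Gamma\preceq3I$.
2. If $\Delta=\infty$, then $L$ has no critical point with $L<L_0$.
3. If $\Delta<\infty$, then every critical point with $L<L_0$ is a global minimizer. It satisfies $a\ne0$ and $\Gamma a=(\|a\|^2/\Delta^2)a$.

In case 3, $\operatorname{sign}\langle a,z\rangle$ attains the Bayes error. The final lemma converts the absence of critical points into progress of SGD.

**Lemma 5.7.** Let $\mathcal S$ be the set of $V$ whose pair $(b,Q)$ lies in a fixed compact set, and suppose $\mathcal S$ contains no critical point of $L$. There is $c>0$ such that, for every $\epsilon'>0$ and large $B$, the following holds with probability $1-o(1)$. Whenever $t'<t\le d^{10}$ and $V_{t'},\dots,V_{t-1}\in\mathcal S$,
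$$L(V_t)\le L(V_{t'})+\epsilon'-c\eta(t-t').$$

Theorem 4.2 follows from Theorem 5.5 and Lemmas 5.6 and 5.7.

## 6 Conclusion

SimCLR can save labels without informative augmentations and without any class information in the covariance. After a power-method phase whitens the embedding, the negative pairs select a direction of negative excess kurtosis. For balanced mixtures, SGD reaches the Bayes-optimal direction.

The results have several limits. They concern a linear encoder of fixed output dimension, one hidden feature, a bounded condition number and a linear head. The constants, including the batch size, are not explicit. The $\tilde O(d^3)$ unlabeled samples exceed the $\tilde O(d^2)$ used by dedicated algorithms. For cosine similarity we prove only the expansion of the loss, and the corresponding training guarantee remains open.

## Appendix A. Proofs for SimCLR Pre-Training

All accuracy parameters and compact sets are chosen first, then $B$, and then $d$. We call $S^{-1/2}x=se+g$ the whitened input.

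### A.1 Proof of Lemma 5.1

The log moment generating function of the whitened input at $\theta$ is $\|\theta\|^2/2+\chi(\langle\theta,e\rangle)$. Set $\theta=V^\top z$, and use $\mathbb E\|V^\top z\|^2=\operatorname{tr}Y^2$ and $\mathbb E\|z\|^2=\operatorname{tr}Y$. This gives the identity.

Since $s$ is sub-Gaussian, $\chi(t)=\frac16(\mathbb Es^3)t^3+\frac\kappa{24}t^4+O(|t|^5)$ on all of $\mathbb R$. The variable $\langle b,z\rangle$ is $\|b\|^2s$ plus an independent Gaussian, and its variance is $b^\top Yb$. Its third moment is $O(\|b\|^6)$, its fourth moment is $3(b^\top Yb)^2+\kappa\|b\|^8$, and its fifth absolute moment is $O(\|b\|^5)$. The expansion follows. ∎

### A.2 Proof of Lemma 5.2

The function $t\mapsto L_B(V+tV')$ involves only the projections of the whitened data onto the span of $e$ and the rows of $V,V'$. By rotational invariance on $e^\perp$, it suffices to treat $d=2m+1$.

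Let $\omega$ be a whitened anchor, $\omega_1$ its view, and $\omega_2,\dots,\omega_B$ the negatives. Then $L_B(V)=J_B(V^\top V)$, where
$$J_B(M)=-\operatorname{tr}M+\mathbb E\log\frac1B\sum_j\exp(X_j),\qquad X_j=\omega^\top M\omega_j .$$
Let $\pi_j\propto\exp(X_j)$ be the softmax weights. For $k\ge1$, the $k$-th derivative of the logarithm is a joint cumulant of $\omega\omega_j^\top$ under $\pi$. It is therefore bounded by $C\|\omega\|^k\sum_j\pi_j\|\omega_j\|^k$.

Put $Z=B^{-1}\sum_j\exp((1+\|M\|\|\omega\|)\|\omega_j\|)$. Since $(B^{-1}\sum_j\exp X_j)^{-1}\le B^{-1}\sum_j\exp(-X_j)$, we have $\sum_j\pi_j\exp\|\omega_j\|\le Z^2$. The function $x\mapsto\log^k(3^k+x)$ is concave on $[0,\infty)$, so Jensen's inequality gives
$$\sum_j\pi_j\|\omega_j\|^k\le\log^k(3^k+Z^2)\le2^k\log^k(3^k+Z).$$
For bounded $M$, sub-Gaussianity gives $\log\mathbb E[Z\mid\omega]\le C(1+\|\omega\|^2)$. A second application of Jensen's inequality, conditional on $\omega$, bounds every derivative of $J_B$ locally, uniformly in $B$.

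The logarithm in $J_B$ is at most $\log Z$ in absolute value, so its second moment is uniformly bounded. The law of large numbers conditional on $\omega$ therefore gives pointwise convergence of $J_B$ to the corresponding expression for $L$. The Arzelà–Ascoli theorem upgrades this to locally uniform convergence of all derivatives. ∎

### A.3 Proof of Lemma 5.3

Define $f_B(b,Y)$ as $L_B$ in dimension $m+1$, evaluated at the matrix $[\,b,\ (Y-bb^\top)^{1/2}]$ with $e$ the first coordinate vector. Define $f$ from $L$ in the same way. The matrix $Y-bb^\top$ is uniformly positive definite, so Lemma 5.2 gives $f_B\to f$ with all derivatives.

In particular, $F_B\to L_0+\frac12\|Y-I\|_F^2$, which gives the Hessian bounds. The function $F_B$ is invariant under orthogonal conjugation. Its unique minimizer is therefore a multiple of $I$, and it tends to $I$.

The symmetry $V\mapsto-V$ shows that $f_B$ is even in $b$. To compute its second derivative, write each embedded input as $bs_i+(Y-bb^\top)^{1/2}g_i$, and do the same for the augmentation noises. Differentiate twice in $b$ at $0$ under the expectation. The result is a polynomial of degree at most two in the $s_i$, whose coefficients depend only on the $g_i$. Its expectation is unchanged if every $s_i$ is replaced by a standard normal variable. In that case all embeddings are Gaussian and the loss does not depend on $b$.

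Hence the derivatives of $f_B$ in $b$ of orders one, two and three vanish at $b=0$, for every $Y$ and every $B$. The chain rule gives $A=2\partial_Yf_B$ and $p=\partial_bf_B$. Both estimates now follow from Taylor's theorem, because
$$\partial_b^4f_B(0,Y)=\partial_b^4f(0,I)+o_B(1)+O(\|Y-I\|_F),$$
and the quartic term of $f(\cdot,I)$ is $\kappa\|b\|^4/8$. ∎

### A.4 Gradient noise and proof of Lemma 5.7

Put $N_t=G_t-\nabla L_B(V_t)$ and $\iota=\log^2d$.

**Lemma A.1.** Fix $R$ and $B$. With probability $1-o(1)$, the following holds for all $k\ge0$ and all $t'<t\le d^{10}$ such that $\|V_i\|_F\le R$ for $t'\le i<t$. We have $\|G_{t'}\|_F\le\iota\sqrt d$, and each of
$$2^{-k}\Big\|\sum_{i=t'}^{t-1}N_iS^{k+1}e\Big\|,\qquad2^{-k}\Big\|\sum_{i=t'}^{t-1}N_iS^{k+1}V_i^\top\Big\|_F,\qquad\Big|\sum_{i=t'}^{t-1}\langle\nabla L_B(V_i),N_iS\rangle\Big|$$
is at most $\iota\sqrt{t-t'}$.

*Proof.* The batch gradient has the form $G=\sum_{j,l}\alpha_{jl}V\omega_j\omega_l^\top$. Here $\omega_j$ ranges over the $2B$ whitened inputs and views, and $\sum|\alpha_{jl}|\le4$. Thus, for a fixed matrix $V'$,
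$$|\langle G,V'\rangle|\le4\max_j\|V\omega_j\|\max_l\|V'\omega_l\|.$$
This variable has sub-exponential norm at most $C(B,R)\|V'\|_F$. Likewise, $\|G\|_F$ has sub-exponential norm at most $C(B,R)\sqrt d$.

Insert the indicator of $\|V_i\|_F\le R$ into the three sums. Each entry is then a martingale with conditionally sub-exponential increments of bounded norm. By Bernstein's inequality, each bound with index $k$ fails with probability at most $C\exp(-c2^k\iota)$, where the constants depend on $B$ and $R$. The other bounds fail with probability at most $C\exp(-c\iota)$. Take a union bound over $k,t',t$. ∎

From now on we work on this event. We choose $R$ so that the ball of radius $R-1$ contains all the bounded sets of matrices $V$ used below. Every step taken within the ball of radius $R$ changes $V$ and $L$ by $o(1)$.

*Proof of Lemma 5.7.* The norm $\|\nabla L(V)\|_F$ is a continuous function of $(b,Q)$ that does not depend on $d$. By compactness and Lemma 5.2, $\|\nabla L_B\|_F\ge c$ on $\mathcal S$ for large $B$. Taylor's theorem and Lemma A.1 give
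$$L_B(V_t)-L_B(V_{t'})\le-\frac{c^2}K\eta(t-t')+\eta\iota\sqrt{t-t'}+C\eta^2\iota^2d\,(t-t').$$
The last two terms are $o(1)\cdot(1+\eta(t-t'))$. Finally, $L_B-L=o_B(1)$. ∎

### A.5 Proof of Lemma 5.4

For a sequence $\mathbf X=(X^k)_{k\ge0}$, let $\|\mathbf X\|_*=\sup_k2^{-k}\|X^k\|_F$. Shifting the index by one has operator norm at most $2$. Put
$$b_t^k=V_tS^ke,\qquad Y_t^k=V_tS^kV_t^\top,$$
where the superscripts on $b$ and $Y$ are indices. Then $\nu_t=\|\mathbf b_t\|_*$. While Lemma 5.3 applies,
$$b_{t+1}^k=b_t^k-\eta\big(A_tb_t^{k+1}+(e^\top S^{k+1}e)p_t\big)-\eta N_tS^{k+1}e,\tag{1}$$
$$Y_{t+1}^k=Y_t^k-2\eta\big(\nabla F_B(Y_t)Y_t^{k+1}+Y_t^{k+1}\nabla F_B(Y_t)\big)+O(2^k\eta\nu_t^4)+E_t^k.\tag{2}$$
The term $E_t^k$ collects the two terms linear in $N_t$ and the term $\eta^2G_tS^{k+2}G_t^\top$. Over any window of $O(1/\eta)$ steps, Lemma A.1 bounds the accumulated noise in (1) and (2), in the norm $\|\cdot\|_*$, by
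$$O(\iota\sqrt\eta+\eta\iota^2d)=o(1/d).\tag{3}$$

**The reference trajectory.** By orthogonal invariance, $2\nabla F_B(\theta I)=\alpha_B(\theta)I$ for a scalar function $\alpha_B$. The Hessian bounds give $\alpha_B(\theta)/(\theta-\theta_B)\in[1,4]$. Define a deterministic function $\varphi(\varsigma)$ by
$$\varphi'=-\alpha_B(\theta),\qquad\theta=\sigma_0^2\operatorname{tr}(S\exp(2\varphi S)),\qquad\varphi(0)=0 .$$
Initially $\theta\in[K^{-2},K]$, and always $d\theta/d\varphi\in[2\theta/K,2\theta]$. Hence $\theta$ moves monotonically toward $\theta_B$, with $|\theta-\theta_B|\le C\exp(-c\varsigma)$ and $|\varphi|\le C$. The sequences
$$\bar Y^k=\sigma_0^2\operatorname{tr}(S^{k+1}\exp(2\varphi S))\,I,\qquad\bar b^k=V_0S^k\exp(\varphi S)e$$
solve $(\bar Y^k)'=-2\alpha_B(\theta)\bar Y^{k+1}$ and $(\bar b^k)'=-\alpha_B(\theta)\bar b^{k+1}$.

Choose a constant $\varsigma_1$ with $\sqrt m\,|\theta(\varsigma_1)-\theta_B|\le\epsilon_1/2$, and put $t_1=\lceil\varsigma_1/\eta\rceil$.

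**Comparison with SGD.** Each entry of $b_0^k$ and of $Y_0^k-\bar Y^k(0)$ is centered with variance $O(1/d)$, uniformly in $k$. Bounding the supremum over $k$ by the sum gives
$$\mathbb E\big[\|\mathbf b_0\|_*+\|\mathbf Y_0-\bar{\mathbf Y}(0)\|_*\big]\le C/\sqrt d .$$
By Markov's inequality, the bracket is $O(d^{-1/2})$ with probability at least $1-\delta/10$.

Consider times up to $t_1$, stopped if $Y_t$ leaves $\mathcal Y$ or $\nu_t$ exceeds $d^{-1/3}$. Recursion (2) is an Euler scheme for a vector field that is Lipschitz in $\|\cdot\|_*$, with total perturbation $o(1)$. Grönwall's inequality gives $\|\mathbf Y_t-\bar{\mathbf Y}(\eta t)\|_*=o(1)$. Consequently $A_t=\alpha_B(\theta(\eta t))I+o(1)$, and also $p_t=O(1/d)$. Applying Grönwall's inequality to (1) gives
$$\|\mathbf b_t-\bar{\mathbf b}(\eta t)\|_*=o(d^{-1/2}).$$
Moreover, $\|\bar{\mathbf b}\|_*\le\exp(2|\varphi|)\|\mathbf b_0\|_*=O(d^{-1/2})$. So the process is not stopped before $t_1$.

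Finally, $\bar b^0(\varsigma_1)$ is a centered isotropic Gaussian vector with coordinate variance at least $c/d$. For small $\gamma$, its norm is at least $4\gamma/\sqrt d$ with probability at least $1-\delta/10$. The bound $|\varphi|\le C$ does not depend on $\varsigma_1$ or $B$, so neither does the choice of $\gamma$. ∎

### A.6 Proof of Theorem 5.5

Work on the event of Lemma 5.4, with $\epsilon_1$ small. Put $\bar\nu_t=\max_{i\le t}\nu_i$.

**Step 1: the embedding stays whitened.** We claim that, for $t\ge t_1$ and while $\bar\nu_t$ is below a small constant,
$$\|Y_t-\theta_BI\|_F+\|A_t\|\le C\big(\epsilon_1\exp(-c\eta(t-t_1))+\bar\nu_t^4\big)+o(1/d).\tag{4}$$
Let $D(Y)=(F_B(Y)-F_B(\theta_BI))^{1/2}$. This function is Lipschitz on $\mathcal Y$ and comparable to $\|Y-\theta_BI\|_F$.

On a window of at most $\lceil1/\eta\rceil$ steps starting at $t'$, define $\hat Y_{t'}=Y_{t'}$ and
$$\hat Y_{t+1}=\hat Y_t-2\eta\big(\nabla F_B(\hat Y_t)Y_t^1+Y_t^1\nabla F_B(\hat Y_t)\big).$$
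We have $Y_t^1\succeq Y_t/K\succeq cI$. Smoothness and strong convexity of $F_B$ therefore give $D(\hat Y_{t+1})\le(1-c\eta)D(\hat Y_t)$. By (2), (3) and Grönwall's inequality, $\|Y_t-\hat Y_t\|_F\le C\bar\nu_t^4+o(1/d)$. Hence
$$D(Y_t)\le\exp(-c\eta(t-t'))D(Y_{t'})+C\bar\nu_t^4+o(1/d).$$
Iterating over consecutive windows and applying Lemma 5.3 gives (4). These bounds also keep $Y_t$ and $\hat Y_t$ inside $\mathcal Y$.

**Step 2: the transient dies out.** Put $t_2=t_1+\lceil\iota/\eta\rceil$. For $t_1\le t\le t_2$, and while $\nu_t\le2/(\gamma\sqrt d)$, we obtain from (1), (4) and Lemma A.1 that
$$\|\mathbf b_t-\mathbf b_{t_1}\|_*\le\frac{C\epsilon_1}{\gamma\sqrt d}+o(d^{-1/2}).$$
Choose $\epsilon_1$ so that this is at most $\gamma/\sqrt d$. Then $\bar\nu_{t_2}\le2/(\gamma\sqrt d)$ and $\|b_{t_2}\|\ge2\gamma/\sqrt d$. After time $t_2$, the exponential term in (4) is $o(1/d)$.

**Step 3: cubic growth.** For $t_2\le t\le t_2+\eta^{-1}d\log d$, remove the accumulated noise by setting
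$$\hat b_t^k=b_t^k+\eta\sum_{i=t_2}^{t-1}N_iS^{k+1}e .$$
Lemma A.1 gives $\|\hat{\mathbf b}_t-\mathbf b_t\|_*\le\iota\sqrt{\eta d\log d}=o(d^{-1/2})$.

Put $\rho_t=\|\hat b_t^0\|$ and $M=\max\{8K,\gamma^{-2}\}$. We prove by induction that, until $\rho_t$ first exceeds $r_1$, the sequence $\rho_t$ increases and $\|\hat{\mathbf b}_t\|_*\le M\rho_t$. This holds at $t_2$ by Step 2.

Suppose it holds up to time $t$, with $\rho_t\le r_1$. Then $\rho_t\ge2\gamma/\sqrt d$ and $\bar\nu_t\le2M\rho_t$. By (4),
$$\|A_t\|\nu_t\le(CM^5r_1^2+o(1))\rho_t^3,\qquad\|Y_t-I\|_F\le CM^4r_1^4+o_B(1)+o(1).$$
Choose $r_1$ small, and then $B$ and $d$ large. Using Lemma 5.3 for $p_t$, we get
$$2\|A_t\|\nu_t\le\frac{|\kappa|\rho_t^3}{8K},\qquad\Big\|p_t+\frac{|\kappa|}2\rho_t^2\hat b_t^0\Big\|\le\frac{|\kappa|\rho_t^3}4 .$$
Now use (1), together with $e^\top Se\ge1/K$ and $e^\top S^ke\le1$. Projecting the equation for $k=0$ onto $\hat b_t^0$ gives the first inequality below, and the triangle inequality gives the second:
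$$\rho_{t+1}\ge\rho_t+\frac{\eta|\kappa|}{8K}\rho_t^3,\qquad\|\hat{\mathbf b}_{t+1}\|_*\le\|\hat{\mathbf b}_t\|_*+\eta|\kappa|\rho_t^3.\tag{5}$$
Since $M\ge8K$, the induction closes.

By (5), $\rho_t$ doubles from a value $\rho$ within $1+8K/(\eta|\kappa|\rho^2)$ steps. It therefore first exceeds $r_1$ at a time $t_3\le Cd/\eta$, which lies in the interval under consideration. The second inequality in (5) also shows that $\|\hat{\mathbf b}_t\|_*\le4/(\gamma\sqrt d)$ for at least $cd/\eta$ steps. This proves the last sentence of the theorem.

At time $t_3$ we have $\|b\|=r_1+o(1)$ and $\|Y-I\|_F\le CM^4r_1^4+o_B(1)+o(1)$. Lemma 5.1 then gives
$$L(V_{t_3})-L_0\le-\frac{|\kappa|}8r_1^4+O(r_1^5)+o_B(1)+o(1)\le-g_* .\qquad∎$$

### A.7 Proof of Lemma 5.6

The following scalar inequality rules out critical points that mix the signal with unnecessary noise.

**Lemma A.2.** Let $X\sim N(u,uv)$ with $u,v>0$. Put $h_1=\mathbb E\tanh X$, $h_2=\mathbb E\tanh^2X$ and $w=1-h_2/2$. Then
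$$uw^2>h_1-h_2/2 .$$

*Proof.* We have $\mathbb E[\operatorname{sign}X\mid|X|]=\tanh(|X|/v)$. Therefore
$$h_1=\mathbb E[\tanh|X|\tanh(|X|/v)]>0,\qquad u=\mathbb E[|X|\tanh(|X|/v)].$$
Both $x/\tanh x$ and $\tanh x\tanh(x/v)$ increase on $(0,\infty)$. Chebyshev's association inequality, followed by Jensen's inequality, gives
$$u\ge h_1\,\mathbb E\frac X{\tanh X}=h_1\sum_{j\ge0}\frac{\mathbb E\tanh^{2j}X}{2j+1}\ge h_1\phi,\qquad\phi=\sum_{j\ge0}\frac{h_2^j}{2j+1}.$$
Multiplying out the series gives
$$\phi w^2=1-\tfrac23h_2+\tfrac7{60}h_2^2+\tfrac{11}{420}h_2^3+\tfrac{23}{1260}h_2^4+\tfrac{43}{2772}h_2^5+\cdots .$$
For $j\ge2$, the coefficient of $h_2^j$ is $\frac1{4(2j-3)}-\frac2{4j^2-1}>0$. With $q=\sqrt{h_2}$, it follows that
$$\phi w^2-1+\frac q2>\frac q{120}\big(60-80q+14q^3+3q^5+2q^7+q^9\big)\ge0 .$$
The last inequality holds because the polynomial is convex on $[0,\infty)$ and has a double root at $1$. Since $0<h_1\le q$,
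$$uw^2-h_1+h_2/2\ge h_1(\phi w^2-1)+q^2/2>q(q-h_1)/2\ge0 .\qquad∎$$

*Proof of Lemma 5.6.* Put $u=\|a\|^2$ and let $X\sim N(u,a^\top\Gamma a)$. The log moment generating function of $z'$ at $z$ is $\frac12z^\top\Gamma z+\log\cosh\langle a,z\rangle$. Hence
$$L-L_0=\tfrac12\|\Gamma-I\|_F^2+\tfrac12a^\top\Gamma a+\mathbb E\log\cosh X-u.\tag{6}$$
We have $\mathbb E\log\cosh X-u\ge-\min\{u,\log2\}$. So $L\le L_0$ implies $\|\Gamma-I\|_F^2\le2\log2$, which proves part 1.

Define $h_1,h_2,w$ from $X$ as above. Differentiating (6) gives
$$H:=\partial_\Gamma L=\Gamma-I+waa^\top,\qquad\partial_aL=2(h_1-1)a+2w\Gamma a .$$
Consider a critical point with $L<L_0$. By (6), $b\ne0$. Stationarity with respect to $V(I-ee^\top)$ and $b$ gives
$$HQ=0,\qquad\sqrt\beta\,\partial_aL+2(1-\beta)Hb=0.\tag{7}$$
Both $H$ and $Q$ are symmetric, so $Q$ commutes with $H=Q-I+(1-\beta+\beta w)bb^\top$. It therefore commutes with $bb^\top$. Thus $b$ is an eigenvector of $Q$, and $\Gamma a=va$ for some $v\ge0$.

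*The directions orthogonal to $b$.* On $b^\perp$, (7) reads $(Q-I)Q=0$. If $Q$ has $j$ zero eigenvalues there, then
$$L-L_0\ge\frac j2+\frac{(v-1)^2+uv}2-\min\{u,\log2\}.$$
Put $\bar u=\min\{u,\log2\}$. The middle term is at least $\bar u/2-\bar u^2/8$, so
$$L-L_0\ge\frac j2-\frac{\log2}2-\frac{\log^22}8>\frac{j-1}2 .$$
Hence $j=0$, and $Q=I$ on $b^\perp$.

*The direction $b$.* Suppose $Qb\ne0$. Then $v>0$, and (7) gives $Hb=0$ and $\partial_aL=0$. These equations say that $1-v=uw$ and $1-h_1=vw$. Therefore
$$uw^2=w-vw=h_1-h_2/2,$$
which contradicts Lemma A.2. So $Qb=0$, and $v=(1-\beta)\|b\|^2=u/\Delta^2$.

*The length of $b$.* Keep this $Q$ and rescale $b$. With $r=\|b\|^2$ and $\Lambda(t)=\log\mathbb E\exp(ts)$, Lemma 5.1 gives
$$L-L_0=\tfrac12-r+\mathbb E\Lambda(rs).$$
Our critical point must be stationary for this strictly convex function of $r$.

If $\Delta=\infty$, the function is $\frac12-r+\log\cosh r$, which has no stationary point. This proves part 2.

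If $\Delta<\infty$, the function has at most one stationary point, so all critical points below $L_0$ have the same loss. The set $\{L\le L_0\}$ is bounded, because $Q+(1-\beta)bb^\top\preceq3I$ there. Hence $L$ attains its minimum, and the common loss must be that minimum. This proves part 3. ∎

### A.8 Proof of Theorem 4.4

Let $\mathcal N_r=\{\|b\|\le r,\ \|Y-I\|_F\le r\}$. Apply Lemma 5.1, and Lemma 5.3 for $L$ with $K=1$. They give $r_*\le1/8$, depending only on $m$ and the law of $s$, such that $8|\kappa|r_*^2<1$ and the following hold on $\mathcal N_{2r_*}$. We have $Q\succ0$, and for $b\ne0$,
$$p\ne0,\qquad\frac1{16}\le\frac{\mathbb E\chi(\langle b,z\rangle)}{\kappa\|b\|^4}\le\frac14.\tag{8}$$
If $AV+pe^\top=0$ on this set, then $AQ=0$, so $A=0$ and $p=0$. The only critical points of $L$ in $\mathcal N_{2r_*}$ therefore have $b=0$ and $Y=I$, where $L=L_0$.

**Negative kurtosis.** Apply Theorem 5.5 with $2r_1\le r_*$. It gives the stated bound at early times. Apply Lemma 5.7 to $\mathcal S=\mathcal N_{r_*}\cap\{L\le L_0-g_*/2\}$, with $\epsilon'=g_*/2$.

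Within $O(1/\eta)$ steps after $t_3$, the iterate leaves $\mathcal S$. At that time it lies in $\mathcal N_{2r_*}$ and still has $L\le L_0-g_*/2$. By (8) and Lemma 5.1,
$$\|Y-I\|_F^2\le|\kappa|(2r_*)^4/2<r_*^2 .$$
So the exit occurred through $\|b\|>r_*$, and $\operatorname{corr}^2\ge r_*^2/2$.

**Positive kurtosis.** On $\mathcal N_{2r_*}$,
$$L-L_0\ge\tfrac12\|Y-I\|_F^2+\tfrac\kappa{16}\|b\|^4 .$$
Choose $\epsilon'$ so small that every point of $\mathcal N_{2r_*}$ with $L\le L_0+3\epsilon'$ lies in $\mathcal N_{r_*/2}$ and has correlation at most $\epsilon$.

Apply Lemma 5.4 with $\epsilon_1$ small and $B$ large. The correlation is $O(d^{-1/2})$ up to time $t_1$, and $V_{t_1}\in\mathcal N_{r_*/2}$ has $L<L_0+\epsilon'$. Every later excursion into $\mathcal S=\mathcal N_{r_*}\cap\{L\ge L_0+\epsilon'\}$ starts at loss $L_0+\epsilon'+o(1)$. By Lemma 5.7, the loss stays below $L_0+3\epsilon'$ throughout the excursion. By induction, the iterates remain in $\mathcal N_{r_*/2}$ with correlation at most $\epsilon$ until time $d^{10}$. ∎

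### A.9 Proof of Proposition 4.5

Rotate so that $b$ points along the first axis, and let $H_j$ be the probabilists' Hermite polynomials. The density of $z$ relative to $N(0,I)$ is
$$1+\tfrac16(\mathbb Es^3)\|b\|^3H_3(\omega_1)+\tfrac\kappa{24}\|b\|^4H_4(\omega_1)+O(\|b\|^5),$$
with the remainder measured in Gaussian $L^2$. This follows from $\mathbb EH_j(z_1)=\|b\|^j\,\mathbb EH_j(s)$ and the sub-Gaussian bound $|\mathbb EH_j(s)|\le C^j\sqrt{j!}$.

**Negative pairs.** The direction $z/\|z\|$ has density $1+\psi$ on the sphere, where $\int\psi=0$ and $\|\psi\|_{L^1}=O(\|b\|^3)$. Let $\mathcal K$ be the operator with kernel proportional to $\exp(\cos/\tau)$, normalized so that $\mathcal K1=1$. Then $\int\mathcal K\psi=0$ and $\|\mathcal K\psi\|_\infty=O(\|b\|^3)$. Up to a constant, the second term of $L^{\cos}$ is
$$\int(1+\psi)\log(1+\mathcal K\psi)=O(\|b\|^6).$$

**Positive pairs.** Write $\mathbb E[\cos(z,\tilde z)\mid z]=q(\|z\|)$. For a standard normal vector $(g_1,g_\perp)\in\mathbb R^m$,
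$$q'(r)=\mathbb E\frac{\lambda^2\|g_\perp\|^2}{((r+\lambda g_1)^2+\lambda^2\|g_\perp\|^2)^{3/2}}.$$
This is an average of Gaussian convolutions of positive, symmetric, unimodal functions. Hence $q'>0$ and $q''\le0$ on $[0,\infty)$. For $\omega\sim N(0,I_m)$, the function $\Psi(\theta)=\mathbb Eq(\sqrt\theta\|\omega\|)$ therefore satisfies
$$\Psi''(1)=\tfrac14\mathbb E\big[\|\omega\|^2q''(\|\omega\|)-\|\omega\|q'(\|\omega\|)\big]<0 .$$
The $H_3$ term contributes nothing, by symmetry. The fourth Hermite coefficient tensor of the radial function $q(\|\cdot\|)$ is isotropic. By the heat equation, its double trace is $4\Psi''(1)$. Hence $\mathbb E[q(\|\omega\|)H_4(\omega_1)]=12\Psi''(1)/(m(m+2))$, and the claim holds with
$$\alpha=-\frac{\Psi''(1)}{2\tau m(m+2)}>0 .\qquad∎$$

## Appendix B. Proofs for Supervised Fine-Tuning

### B.1 Proof of Theorem 4.2

Since $\kappa=-2\beta^2<0$, Theorem 5.5 applies. Given the encoder, $\hat a\sim N(a,\Gamma/n)$ and
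$$\operatorname{err}(W)=\Phi\Big(-\langle\hat a,a\rangle\big/\sqrt{\hat a^\top\Gamma\hat a}\Big).\tag{9}$$
If $L\le L_0$, then Lemma 5.6 gives $\mathbb E\|\hat a-a\|^2\le3m/n$.

**The case $\Delta<\infty$.** Let $L_*=\min L$, so that $L_*\le L_0-g_*$. By Lemma 5.6, the right side of (9) equals $\Phi(-\Delta)$ at every minimizer when $\hat a=a$. The pairs $(b,Q)$ with $L\le L_0$ form a compact set that does not depend on $d$. By continuity, there is $\epsilon'\in(0,g_*/8]$ such that
$$L\le L_*+3\epsilon'\ \text{ and }\ \|\hat a-a\|\le\epsilon'\quad\Longrightarrow\quad\operatorname{err}(W)\le\Phi(-\Delta)+\epsilon .$$

The set $\mathcal S=\{L_*+\epsilon'\le L\le L_0-g_*/2\}$ contains no critical point. By Lemma 5.7, the loss falls below $L_*+\epsilon'$ within $O(1/\eta)$ steps after $t_3$. Every later excursion into $\mathcal S$ starts at loss $L_*+\epsilon'+o(1)$ and stays below $L_*+3\epsilon'<L_0-g_*/2$. Hence $L(V_t)\le L_*+3\epsilon'$ for all $t\in[T,d^{10}]$.

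Take $n_*=\lceil6m/(\delta\epsilon'^2)\rceil$. By Markov's inequality, $\|\hat a-a\|\le\epsilon'$ with probability at least $1-\delta/2$. The total failure probability is at most $\delta/3+\delta/2+o(1)\le\delta$.

**The case $\Delta=\infty$.** Note that $\mathbb E_x\|Wx\|^2=\operatorname{tr}Y$. Take $U>4Km$, so that training does not stop by time $t_3$. The set
$$\mathcal S=\{L\le L_0-g_*/2,\ \operatorname{tr}Y\le U\}$$
contains no critical point. By Lemma 5.7 with $\epsilon'=g_*/2$, within $O(1/\eta)$ further steps we reach $\operatorname{tr}Y>U$ while $L\le L_0$. At that time $\Gamma\preceq3I$ and $\|a\|^2\ge U-3m$.

With one label, $\|\hat a-a\|\le\|a\|/2$ except with probability at most $12m/(U-3m)$. On this event, (9) is at most $\Phi(-\|a\|/6)$. Taking $U$ large makes the exceptional probability at most $\delta/2$ and the error at most $\epsilon$. ∎

### B.2 Proof of Theorem 4.3

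The first and second moments do not depend on $e$, so they give the learner no information. The labels are independent of $e$ and of the vectors $u_i=y_ix_i$. We can write $u_i=s_ie+g_i$, where now $s_i\sim N(\sqrt\beta,1-\beta)$ and $g_i\sim N(0,I-ee^\top)$.

Let $e_\parallel$ be the projection of $e$ onto the span of the $u_i$, and put $\vartheta=\|e_\parallel\|$. In an orthonormal basis starting with $e$, the matrix with rows $u_i$ is $[\mathbf s,G]$, where $G$ is an $n\times(d-1)$ standard Gaussian matrix. The formula for the inverse Wishart mean gives
$$\mathbb E\vartheta^2=\mathbb E\,\mathbf s^\top(\mathbf s\mathbf s^\top+GG^\top)^{-1}\mathbf s\le\mathbb E\,\mathbf s^\top(GG^\top)^{-1}\mathbf s=\frac n{d-n-2}.$$

Reveal $e_\parallel$ to the learner, and condition on it and on the sample. By rotational invariance, $e-e_\parallel$ is uniform on a sphere in the orthogonal complement $E$ of the sample. A test input has the form $yu$, where $u=se+g$ is generated like the $u_i$. Every classifier therefore has error at least $\frac12(1-\mathrm{TV}(u,-u))$.

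Let $\mathcal H=\operatorname{span}(e_\parallel)\oplus E$. The component of $u$ orthogonal to $\mathcal H$ is a centered Gaussian, and the direction of its component in $E$ is uniform. These are independent of each other and of the pair
$$\big(\langle u,e_\parallel\rangle/\vartheta,\ \|u_{\mathcal H}\|^2\big)\overset d=\big(\vartheta s+\sqrt{1-\vartheta^2}\,g'_1,\ s^2+\|g'\|^2\big),\qquad g'\sim N(0,I_{d-n}).$$
So only this pair can distinguish $u$ from $-u$. Given $s$ and $\|g'\|$, the coordinate $g'_1$ has a symmetric unimodal density, because $d-n\ge3$. Comparing the shifts by $\pm\vartheta s$ gives
$$\mathrm{TV}(u,-u)\le\mathbb P\big(\sqrt{1-\vartheta^2}\,|g'_1|\le\vartheta|s|\big)\le\min\Big\{1,\frac\vartheta{\sqrt{1-\vartheta^2}}\Big\}\le2\vartheta .$$
The expected error is therefore at least $\frac12-\mathbb E\vartheta\ge\frac12-\sqrt{n/(d-n-2)}$. ∎
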